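\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Sparse Multiple Kernel Learning: Minimal Conic Formulations\\ and Lower Bounds for Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many small cones are needed to replace the semidefinite constraint in the relaxation of Sparse Multiple Kernel Learning with $q$ kernels and $n$ samples. Bertsimas, de Pr\'ospero Iglesias and Johnson showed that $n$ three-dimensional second order cones suffice for simultaneously diagonalizable kernels. Allowing arbitrary auxiliary variables and linear constraints, we prove that the minimum number of such cones equals the least $N$ for which all the kernels are nonnegative combinations of the same $N$ positive semidefinite matrices of rank one. A similar characterization holds for semidefinite blocks of any order. For every $q$ and every $2\le \ell\le n$, the worst-case number of blocks of order $\ell$ is $\Theta(\lceil qn/\ell^2\rceil)$. For Gaussian kernels with rationally independent parameters, almost every dataset needs between $q(n-q-1)/2$ and $n\lceil q/2\rceil$ three-dimensional cones. In the worst case, approximation saves only a polylogarithmic factor for relaxations chosen independently of the labels. Specifically, for fixed $\ell$ and $\varepsilon$ and large powers of two $n,q$ with $\ln^3 n\le q\le \exp(n^{1/4})$, we construct kernels on which such a relaxation needs $\Omega(qn/\ln^4(qn))$ blocks of order at most $\ell$, now counting linear inequalities, to exceed $\varepsilon$ times the semidefinite bound on more than an $\varepsilon$ fraction of labelings.
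\end{abstract}

\section{Introduction}\label{sec:intro}

Given labels $y\in\{-1,1\}^n$ and a tuple $\cK=(K_1,\dots,K_q)$ of positive semidefinite $n\times n$ kernel matrices, Sparse Multiple Kernel Learning (SMKL) asks for the best support vector classifier whose kernel combines at most $k_0$ of the candidates. Let $\Delta$ be the unit simplex in $\R^q$ and let $K(\beta)=\sum_j\beta_jK_j$. For $C>0$, $\lambda\ge0$ and $k_0\ge1$, the problem is
\begin{equation}\label{eq:smkl}
\min_{\beta\in\Delta,\ \|\beta\|_0\le k_0}\ \ \max_{\alpha\in[0,C]^n,\ y^\top\alpha=0}\ \ \sum_{i=1}^n\alpha_i-\frac12(y\circ\alpha)^\top K(\beta)(y\circ\alpha)+\lambda\|\beta\|^2 .
\end{equation}
\citet{BIJ} bound \eqref{eq:smkl} from below by their \emph{Full SDP} relaxation,
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min\quad & C\sum_{i=1}^n\sigma_i+\frac{\theta}{2}+\lambda\sum_{j=1}^q\omega_j\\
\text{s.t.}\quad & \eta\in\R,\quad \sigma\in\R^n_+,\quad 1-\sigma_i\le y_i(\eta+\gamma_i)\quad\forall i\in[n],\\
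& z\in[0,1]^q,\quad \omega\in\R^q_+,\quad \textstyle\sum_j z_j\le k_0,\quad \beta_j^2\le z_j\omega_j\quad\forall j\in[q],\\
& (\theta,\gamma,\beta)\in\cE(\cK),
\end{aligned}
\end{equation}
in which the kernels appear only through the convex set
\begin{equation}\label{eq:E}
\cE(\cK)=\left\{(\theta,\gamma,\beta)\in\R\times\R^n\times\Delta:\ \begin{pmatrix}\theta&\gamma^\top\\ \gamma&K(\beta)\end{pmatrix}\succeq0\right\}.
\end{equation}

The matrix of order $n+1$ in \eqref{eq:E} is the computational bottleneck, and \citet[Section 4.2]{BIJ} offer two remedies. When the kernels have a common orthonormal eigenbasis, they describe $\cE(\cK)$ exactly with $n$ three-dimensional second order cones. For general kernels, they enlarge $\cE(\cK)$ to sets described by blocks of order two or three. In their experiments, these enlargements often give much weaker bounds than \eqref{eq:sdp}. We ask how far either remedy can be improved.

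To include every way of introducing auxiliary variables, define a \emph{formulation} of a set $\cR$ to be a description
\begin{equation}\label{eq:form}
\cR=\{\zeta:\ \exists\,\xi\ \text{ with }\ L(\zeta,\xi)=0\ \text{ and }\ A_t(\zeta,\xi)\succeq0\ \ \forall t\in[N]\},
\end{equation}
where $L$ is affine and each \emph{block} $A_t$ is an affine map into real symmetric matrices. A block of order one is a linear inequality, and a block of order two is a three-dimensional second order cone constraint. For $\ell\ge2$, let $N_\ell(\cK)$ be the least number of blocks of order at least two in a formulation of $\cE(\cK)$ whose blocks all have order at most $\ell$. Thus linear constraints are free in $N_\ell(\cK)$. A second order cone of dimension $d+2$ can be written with $d$ blocks of order two and linear constraints. Lower bounds on $N_2(\cK)$ therefore also apply to the total dimension of the cones in any second order cone formulation.

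\subsection{Contribution and Structure}

Our first result shows that every formulation of $\cE(\cK)$ yields a joint decomposition of the kernels with the same block orders, and conversely (Theorem~\ref{thm:char}). In particular, if $\sum_jK_j\succ0$, then $n$ cones suffice exactly when the kernels are simultaneously diagonalizable by congruence. We then prove that
\[
\frac{qn}{3\ell^2}\ \le\ \max_{\cK}N_\ell(\cK)\ \le\ \left\lceil\frac{7qn}{\ell^2}\right\rceil\qquad(2\le\ell\le n),
\]
and that the maximum is exactly $qn/2$ when $\ell=2$ and $n,q$ are even (Theorem~\ref{thm:worst}). For $\ell=2$ and even $q=o(n)$, Gaussian kernels with rationally independent parameters attain this worst case asymptotically on almost every dataset (Theorem~\ref{thm:gauss}). Finally, a separate argument gives a nearly matching worst-case lower bound for constant-factor relaxations with bounded block order, provided they do not depend on the labels (Theorem~\ref{thm:approx}; the range of $n$ and $q$ is in Corollary~\ref{cor:approx}).

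Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:char} gives the characterization, Section~\ref{sec:size} applies it to exact formulations, and Section~\ref{sec:approx} treats relaxations. The proofs are in Appendices~\ref{app:char}--\ref{app:approx}.

\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, $e_j$ for a coordinate vector and $\circ$ for the entrywise product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the norm of the inner product $\langle A,B\rangle=\tr(A^\top B)$. The cone of positive semidefinite matrices of order $p$ is $\mathcal S^p_+$. All projectors are orthogonal.

\section{Literature Review}\label{sec:lit}

Two lines of work meet here: one constructs conic formulations, and the other proves limits on their size.

\subsection{Conic Formulations and Simultaneous Diagonalization}

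Semidefinite and quadratically constrained formulations of multiple kernel learning are due to \citet{Lanckriet}, and \citet{Bach} developed its second order cone duality. The classical treatment of matrix fractional problems \citep{Lobo} already gives $N_2(\cK)\le\sum_j\rank K_j\le qn$. Simultaneous diagonalizability is therefore not needed for a second order cone formulation to exist. Its role in \citet{BIJ} is to remove the factor $q$.

Simultaneous diagonalization is also a standard source of conic reformulations in quadratic optimization \citep{BTdH}. The closest work to our decompositions is that of \citet{WJ}. They study families of possibly indefinite quadratic forms that become diagonalizable after adding dimensions, and exhibit triples that need at least $\lfloor n/2\rfloor$ extra dimensions. Such results, like the classical dimension counts for tensor rank \citep{BCS}, limit one particular method of reformulation. Our characterization turns obstructions of this type into lower bounds for all formulations of \eqref{eq:E}.

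\subsection{Lower Bounds for Conic Lifts}

\citet{GPT} showed that conic formulations correspond to factorizations of a slack function, and both of our lower bound arguments start from this principle. \citet{Fawzi19} proved that $\mathcal S^3_+$ has no second order cone formulation, and \citet{Averkov} proved that $\mathcal S^{n+1}_+$ has no formulation with blocks of order $n$. \citet{Scheiderer21} characterizes the least possible block order for general closed convex semialgebraic sets. For \eqref{eq:E} that order is at most two, and the question is the number of blocks. The idea of expanding a semialgebraic certificate at a generic point comes from the nonexistence proofs of \citet{Scheiderer18} and \citet{Fawzi21}. We apply it while keeping track of the order and rank of each block. \citet{LiShu} bound the size of semidefinite descriptions of the Euclidean ball. This corresponds to a single kernel, and we claim no novelty for $q=1$.

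\citet{FP} count blocks of fixed order for the cut polytope. \citet{Blekherman} and \citet{SP} study approximations of the whole semidefinite cone by small blocks. These bounds do not carry over to its section \eqref{eq:E}, which has an exact formulation of polynomial size. Our model of approximation, with one feasible set serving a family of objectives, follows \citet{BFPS}. We are not aware of an earlier lower bound for \eqref{eq:E}, exact or approximate, that grows as the product of $q$ and $n$.

\section{An Exact Characterization of Conic Formulations}\label{sec:char}

In this section, we build formulations from decompositions of the kernels and show that no other construction uses fewer or smaller blocks.

\subsection{Joint Decompositions}

Let $p_t,r_t$, $t\in[N]$, be positive integers. A \emph{joint decomposition} of $\cK$ with shapes $(p_t,r_t)$ consists of linear maps $B_t:\R^n\to\R^{p_t\times r_t}$ and matrices $Z_{jt}\in\mathcal S^{p_t}_+$ such that
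\begin{equation}\label{eq:dec}
a^\top K_ja=\sum_{t=1}^N\tr\big(B_t(a)^\top Z_{jt}B_t(a)\big)\qquad\forall a\in\R^n,\ j\in[q].
\end{equation}
The maps $B_t$ are shared by all kernels. Write $B_t^*$ for the adjoint of $B_t$ and $Z_t(\beta)=\sum_j\beta_jZ_{jt}$. Consider the following system in $(\theta,\gamma,\beta)$ and auxiliary matrices $T_t,W_t$:
\begin{equation}\label{eq:lift}
\beta\in\Delta,\qquad \theta\ge\sum_{t=1}^N\tr T_t,\qquad \gamma=\sum_{t=1}^NB_t^*(W_t),\qquad
\begin{pmatrix}T_t&W_t^\top\\ W_t&Z_t(\beta)\end{pmatrix}\succeq0\quad\forall t\in[N].
\end{equation}
It has $q+1$ linear inequalities and one block of order $p_t+r_t$ for each $t$.

\begin{theorem}\label{thm:char}
Let $\ell_1,\dots,\ell_N\ge2$. The set $\cE(\cK)$ has a formulation with blocks of orders $\ell_1,\dots,\ell_N$ and finitely many additional linear inequalities if and only if $\cK$ has a joint decomposition with $p_t+r_t=\ell_t$ for every $t$. In that case \eqref{eq:lift} is such a formulation.
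\end{theorem}

We defer the proof to Appendix~\ref{app:char}. A formulation must certify every tangent inequality of $\cE(\cK)$, and each certificate has to work for all $q$ kernels at once. The shared maps $B_t$ are derivatives of these certificates.

\subsection{Second Order Cone Formulations}

For blocks of order two, $B_t$ is a linear form and $Z_{jt}$ is a nonnegative number. Theorem~\ref{thm:char} then takes a simple form.

\begin{corollary}\label{cor:soc}
For every tuple of kernels,
\[
N_2(\cK)=\min\big\{N:\ K_j=UD_jU^\top\ \forall j,\ \text{ with }U\in\R^{n\times N}\text{ and diagonal }D_j\succeq0\big\}\ \le\ n\lceil q/2\rceil .
\]
If $\sum_jK_j\succ0$, then $N_2(\cK)\ge n$, with equality if and only if there is an invertible $U$ for which every $U^{-1}K_jU^{-\top}$ is diagonal.
\end{corollary}

When $U$ is orthogonal, \eqref{eq:lift} is the formulation of \citet{BIJ}. For positive definite kernels, their count of $n$ cones is therefore optimal. Their hypothesis can be weakened from an orthogonal to an invertible change of basis, and no further.

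\section{The Size of Exact Formulations}\label{sec:size}

We now estimate $N_\ell(\cK)$, first in the worst case and then for Gaussian kernels. Both proofs are deferred to Appendix~\ref{app:size}.

\subsection{Worst-Case Kernels}

\begin{theorem}\label{thm:worst}
Let $q\ge1$ and $2\le\ell\le n$.
\begin{enumerate}
\item[(a)] Every tuple of $q$ kernels of order $n$ satisfies $N_\ell(\cK)\le\lceil7qn/\ell^2\rceil$.
\item[(b)] Some positive definite tuple satisfies $N_\ell(\cK)\ge qn/(3\ell^2)$.
\item[(c)] Some positive definite tuple satisfies $N_2(\cK)\ge q\lfloor n/2\rfloor$. Hence $\max_\cK N_2(\cK)=qn/2$ when $n$ and $q$ are even.
\end{enumerate}
\end{theorem}

The kernels in (b) are small perturbations of projectors onto an explicit subspace design of \citet{GK}. We show that a single block can contribute total rank at most $\ell^2/2$ to all these projectors together, however many there are.

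No relation between $q$ and $n$ is assumed. Thus $\Omega(q/n)$ blocks can be necessary at order $n$, although one block always suffices at order $n+1$. Since $\cE(\cK)$ is obtained from $\mathcal S^{n+1}_+$ by linear constraints, letting $q\to\infty$ recovers the theorems of \citet{Fawzi19} and \citet{Averkov} quoted above.

With few kernels, the theorem shows that the smallest single block has worst-case order $\Theta(\sqrt{qn})$. For example, the largest experiment of \citet{BIJ} with ten kernels has $n=3680$. For any positive semidefinite kernels of these dimensions, the construction behind (a) with $(p,r)=(200,184)$ replaces the block of order $3681$ by one of order $384$, with no change in the bound.

\subsection{Gaussian Kernels}

Gaussian kernels on a common dataset are all functions of one distance matrix, so one might expect them to share most of their cones. Generically, they do not.

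\begin{theorem}\label{thm:gauss}
Let $m\ge1$ and $n,\ell\ge2$, and let $\kappa_1,\dots,\kappa_q>0$ be linearly independent over $\mathbb Q$. For Lebesgue almost every dataset $(x_1,\dots,x_n)\in(\R^m)^n$, the kernels $[K_j]_{ik}=\exp(-\kappa_j\|x_i-x_k\|^2)$ satisfy
\[
N_\ell(\cK)\ \ge\ \frac{q\binom n2}{\lfloor\ell^2/4\rfloor\,n+\binom\ell2q}.
\]
In particular, $q(n-q-1)/2\le N_2(\cK)\le n\lceil q/2\rceil$. The same bounds hold after adding arbitrary nonnegative diagonal matrices to the kernels.
\end{theorem}

For even $q=o(n)$ this gives $N_2(\cK)=(1-o(1))\,qn/2$. The upper bound comes from diagonalizing the kernels two at a time, which is therefore asymptotically optimal among all exact second order cone formulations.

\section{Lower Bounds for Relaxations}\label{sec:approx}

A lower bound for SMKL does not require an exact description of $\cE(\cK)$. Call $\cR$ a \emph{relaxation of size $N$ and order $\ell$} if
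\[
\cE(\cK)\subseteq\cR\subseteq\R\times\R^n\times\Delta
\]
and $\cR$ has a formulation with $N\ge1$ blocks, each of order at most $\ell$. In this section linear inequalities count toward $N$. They must, because polyhedra approximate second order cones arbitrarily well \citep{BTN}.

Let $\val_\cR(y)$ be the infimum in \eqref{eq:sdp} with $\cR$ in place of $\cE(\cK)$, so that $\val_\cE(y)$ is the Full SDP bound. The set $\cR$ may depend in any way on the kernels and on $C,\lambda,k_0$, but the same set is used for all label vectors. The principal minor relaxations of \citet{BIJ} have this form, as does every realization of their randomized relaxation. Cuts generated after seeing the labels are not covered.

\begin{theorem}\label{thm:approx}
Let $n,q,w,s$ be positive integers such that $n=ws$, $w$ divides $q$ and $\ln q\le s$. There are kernels $K_j=I+wP_j$, $j\in[q]$, with each $P_j$ a projector of rank $s$, for which the following hold for all $C\ge1/5$, $\lambda\ge0$ and $k_0\ge1$. Let $y$ be uniform on $\{-1,1\}^n$.
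\begin{enumerate}
\item[(a)] With probability at least $1-3e^{-s/8}$, we have $\val_\cE(y)\ge n/30$.
\item[(b)] Every relaxation $\cR$ of size $N$ and order $\ell$ satisfies
\[
\E\,\big(\val_\cR(y)-\lambda\big)_+\ \le\ n\ell\left(\frac{80\ln(2N\ell^2)}{\sqrt w}+2w\sqrt{\frac N{qn}}\right).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:approx}
Fix $\ell\ge1$ and $\varepsilon\in(0,1)$. There are $c>0$ and $n_0$ with the following property. For all powers of two $n\ge n_0$ and $q$ with $\ln^3n\le q\le\exp(n^{1/4})$, there are $q$ positive definite kernels of order $n$ such that, for all $C\ge1/5$, $0\le\lambda\le\varepsilon n/60$ and $k_0\ge1$, every relaxation of order $\ell$ and size at most $c\,qn/\ln^4(qn)$ satisfies
\[
\val_\cR(y)\le\varepsilon\,\val_\cE(y)
\]
for at least a $1-\varepsilon$ fraction of all label vectors.
\end{corollary}

By Corollary~\ref{cor:soc} and \eqref{eq:lift}, an exact formulation of order two has size at most $n\lceil q/2\rceil+q+1$. On these kernels, recovering one percent of the bound thus costs as much as recovering all of it, up to a factor $O(\ln^4(qn))$. The constants are large, and the statement is meant asymptotically.

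The proofs are deferred to Appendix~\ref{app:approx}. A relaxation need not certify any tangent inequality, so we cannot differentiate certificates as in Theorem~\ref{thm:char}. We use their degree-one Fourier coefficients in the labels instead. Each block supplies at most $\ell^2$ directions in $\R^n$. A Gaussian width estimate, in the spirit of \citet{FLM}, shows that a good relaxation needs $\Omega(s)$ of these directions to correlate with an average kernel. By construction, each direction correlates with fewer than $w$ kernels.

\section{Conclusion}

We have characterized the conic formulations of the semidefinite constraint in the SMKL relaxation. The saving of a factor $q$ found by \citet{BIJ} is unavailable in the worst case and for generic Gaussian kernels with $q=o(n)$. In the worst case, label-independent relaxations with bounded block order recover at most a polylogarithmic part of it, in the range of Corollary~\ref{cor:approx}. These are bounds on the number of cones and not on running time. We leave open whether the logarithmic factor in Corollary~\ref{cor:approx} can be removed, and whether its dependence on $\ell$ can be made to match Theorem~\ref{thm:worst}.

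\appendix

\section{Deferred Proofs from Section~\ref{sec:char}}\label{app:char}

We begin with the standard duality statement behind the factorization theorem of \citet{GPT}.

\begin{lemma}\label{lem:cert}
Let $\cR\neq\emptyset$ be given by \eqref{eq:form}, and let $\cF$ be the set of feasible pairs $(\zeta,\xi)$. If $h$ is affine and nonnegative on $\cR$, then there are $c\ge0$ and $Y_t\succeq0$ such that
\[
h(\zeta)=c+\sum_t\langle Y_t,A_t(\zeta,\xi)\rangle\qquad\text{on the affine hull of }\cF .
\]
\end{lemma}

\begin{proof}
Let $f_0$ be a relative interior point of $\cF$. For each $f\in\cF$, the point $f_0$ is a proper convex combination of $f$ and a point of $\cF$, so $\ker A_t(f_0)\subseteq\ker A_t(f)$. This inclusion extends to the affine hull. Compress each $A_t$ to the range of $A_t(f_0)$. On the affine hull, the compressed blocks define $\cF$, and they are positive definite at $f_0$. Conic duality under Slater's condition gives the identity for the compressed blocks, with $c=\inf_\cR h$. Extend the multipliers by zero.
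\end{proof}

We use the following standard facts about semialgebraic sets (see \citealp{BCR}, and \citealp[Section 2.3]{Fawzi21}). A coordinate projection of a semialgebraic set is semialgebraic and admits a semialgebraic section. If finitely many semialgebraic sets cover $\R^n$, one of them contains an open ball. A semialgebraic map on an open ball is differentiable at almost every point.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{From a decomposition to a formulation.} Assume \eqref{eq:dec}, and take a solution of \eqref{eq:lift}. For $\tau\in\R$ and $a\in\R^n$, multiply block $t$ on the right by $\binom{\tau I}{B_t(a)}$ and on the left by its transpose. Summing the traces gives
\[
0\le\tau^2\sum_t\tr T_t+2\tau\sum_t\langle W_t,B_t(a)\rangle+a^\top K(\beta)a\le\tau^2\theta+2\tau a^\top\gamma+a^\top K(\beta)a .
\]
Hence $(\theta,\gamma,\beta)\in\cE(\cK)$.

Conversely, let $(\theta,\gamma,\beta)\in\cE(\cK)$. By the Schur complement criterion, there is an $a$ with $\gamma=K(\beta)a$ and $\theta\ge a^\top K(\beta)a$. Set $W_t=Z_t(\beta)B_t(a)$ and $T_t=B_t(a)^\top Z_t(\beta)B_t(a)$. The blocks in \eqref{eq:lift} are then positive semidefinite, and $\sum_t\tr T_t=a^\top K(\beta)a\le\theta$. Polarizing \eqref{eq:dec} gives $\sum_tB_t^*(W_t)=K(\beta)a=\gamma$.

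\emph{From a formulation to a decomposition.} Take any formulation of $\cE(\cK)$. In this part, $t$ ranges over all its blocks, including those of order one, and $\ell_t$ is the order of block $t$. Add the constant block $1$ to absorb the term $c$ in Lemma~\ref{lem:cert}. For each $a\in\R^n$, the affine function
\[
h_a(\theta,\gamma,\beta)=\theta-2a^\top\gamma+a^\top K(\beta)a
\]
is nonnegative on $\cE(\cK)$. By Lemma~\ref{lem:cert}, there are integers $0\le r_t\le\ell_t$ and matrices $F_t\in\R^{\ell_t\times r_t}$ of rank $r_t$ with
\begin{equation}\label{eq:cert}
h_a=\sum_t\tr(F_t^\top A_tF_t)\qquad\text{on the affine hull of }\cF .
\end{equation}
This identity can be checked at finitely many points. For each fixed vector $(r_t)$, the tuples $(a,(F_t))$ satisfying these conditions therefore form a semialgebraic set. The projections of these finitely many sets cover $\R^n$. Thus, on some open ball, we can keep the $r_t$ fixed and choose $F_t=F_t(a)$ semialgebraically. Let $a_0$ be a point of the ball where all the $F_t$ are differentiable.

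For each $j$, the point $\zeta_j=(a_0^\top K_ja_0,\,K_ja_0,\,e_j)$ lies in $\cE(\cK)$. Choose a feasible $(\zeta_j,\xi_j)$ and put $X_{jt}=A_t(\zeta_j,\xi_j)\succeq0$. Evaluating \eqref{eq:cert} there gives
\begin{equation}\label{eq:slack}
(a-a_0)^\top K_j(a-a_0)=\sum_t\tr\big(F_t(a)^\top X_{jt}F_t(a)\big).
\end{equation}
At $a=a_0$ every summand must vanish, so $X_{jt}F_t(a_0)=0$. Let $U_t$ have $p_t=\ell_t-r_t$ orthonormal columns spanning the orthogonal complement of $\range F_t(a_0)$. Then $X_{jt}=U_tZ_{jt}U_t^\top$ with $Z_{jt}\succeq0$, and $U_t$ does not depend on $j$.

The map $a\mapsto U_t^\top F_t(a)$ vanishes at $a_0$. Let $B_t$ be its derivative there. Substitute $a=a_0+\tau d$ in \eqref{eq:slack}, divide by $\tau^2$ and let $\tau\to0$. We obtain
\[
d^\top K_jd=\sum_t\tr\big(B_t(d)^\top Z_{jt}B_t(d)\big)\qquad\forall d\in\R^n .
\]
A term with $p_tr_t=0$ is zero, and this includes every block of order one. A zero term with $\ell_t\ge2$ can be given the shape $(1,\ell_t-1)$. This is the required decomposition.
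\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:soc}]
For shapes $(1,1)$, write $B_t(a)=u_t^\top a$. Then \eqref{eq:dec} says that $K_j=\sum_tZ_{jt}u_tu_t^\top$, which proves the formula for $N_2$. If $\sum_jK_j\succ0$, then $U$ has rank $n$. Hence $N\ge n$, and $U$ is invertible when $N=n$. Conversely, an invertible $U$ as in the statement gives a decomposition with $N=n$.

For the upper bound, it suffices to handle two kernels with at most $n$ vectors. Write $K_1+K_2=VV^\top$ with $V$ of full column rank. Then $K_1=VGV^\top$ for some $0\preceq G\preceq I$. Write $G=ODO^\top$ with $O$ orthogonal and $D$ diagonal, and set $U=VO$. This gives $K_1=UDU^\top$ and $K_2=U(I-D)U^\top$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:size}}\label{app:size}

The first lemma lets us pass from singular to positive definite kernels.

\begin{lemma}\label{lem:closed}
For fixed $n,q,\ell,N$, the set of tuples with $N_\ell(\cK)\le N$ is closed. Consequently, for all sufficiently small $\delta>0$, we have $N_\ell(K_1+\delta I,\dots,K_q+\delta I)\ge N_\ell(\cK)$.
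\end{lemma}

\begin{proof}
In a joint decomposition, let $S_t=(\sum_jZ_{jt})^{1/2}$. Replace $B_t$ by $S_tB_t$ and $Z_{jt}$ by $S_t^\dagger Z_{jt}S_t^\dagger$, where $\dagger$ denotes the pseudoinverse. This preserves \eqref{eq:dec}, because $\range Z_{jt}\subseteq\range S_t$. Afterwards,
\[
0\preceq Z_{jt}\preceq I,\qquad \sum_t\|B_t(a)\|_F^2=\sum_ja^\top K_ja .
\]
Along a convergent sequence of tuples, the normalized decompositions are therefore bounded. Pass to a subsequence on which the shapes are constant and the decompositions converge, and apply Theorem~\ref{thm:char} to the limit.
\end{proof}

Identify $\R^n$ with the real univariate polynomials of degree less than $n$. For $1\le s<n$, let $R_j$ be the subspace of polynomials that vanish at $j$ to order at least $n-s$. It has dimension $s$. The next lemma is the Wronskian argument of \citet{GK}, which we reproduce for completeness.

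\begin{lemma}\label{lem:design}
If $V\subseteq\R^n$ is a subspace of dimension $d<n$ and $2s\le n-d+2$, then $\sum_{j=1}^q\dim(V\cap R_j)\le2d$.
\end{lemma}

\begin{proof}
Assume $d\ge1$. The Wronskian of a basis of $V$ is a nonzero polynomial, and it is independent of the basis up to a scalar. A basis with distinct degrees shows that its degree is at most $\sum_{i=1}^d(n-i)-\binom d2=d(n-d)$.

For fixed $j$, choose a basis with vanishing orders $o_1<\dots<o_d$ at $j$. The Wronskian vanishes at $j$ to order at least $\sum_i(o_i-i+1)$. All these summands are nonnegative. Exactly $\dim(V\cap R_j)$ of the $o_i$ are at least $n-s$, and each of those contributes at least $n-s-d+1\ge(n-d)/2$. Summing over $j$ and comparing with the degree proves the claim.
\end{proof}

A block of order $\ell$ can involve about $\ell^2/4$ linear forms, and these may span $\R^n$. To cover all $\ell\le n$, we need a version of Lemma~\ref{lem:design} for tuples of vectors.

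\begin{lemma}\label{lem:tuples}
If $V\subseteq(\R^n)^r$ is a subspace of dimension $d<n$ and $2s\le n-d+2$, then $\sum_{j=1}^q\dim(V\cap R_j^{\,r})\le2d$.
\end{lemma}

\begin{proof}
For a subspace $W\subseteq(\R^n)^r$, define
\[
W^{(i)}=\{v_i:\ (v_1,\dots,v_r)\in W,\ v_1=\dots=v_{i-1}=0\}\subseteq\R^n .
\]
By rank--nullity, $\dim W=\sum_i\dim W^{(i)}$. Also $(V\cap R_j^{\,r})^{(i)}\subseteq V^{(i)}\cap R_j$. Apply Lemma~\ref{lem:design} to each $V^{(i)}$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(a) Write each $a^\top K_ja$ as a sum of $n$ squares of linear forms. Arrange these forms in $\lceil n/r\rceil$ rows of length $r$, padding with zeros. Distribute the $q\lceil n/r\rceil$ rows among matrices $B_t(a)$ with $p$ rows each, again padding with zeros. Let $Z_{jt}$ be the diagonal zero-one matrix that selects the rows belonging to kernel $j$. This is a joint decomposition with $\lceil q\lceil n/r\rceil/p\rceil$ terms of shape $(p,r)$. Take $r=\lfloor\ell/2\rfloor$ and $p=\lceil\ell/2\rceil$. Then $\lceil n/r\rceil\le3n/(2r)$ and $pr\ge2\ell^2/9$, which gives the bound.

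(b) Let $s=\lfloor(n-\ell+3)/2\rfloor$, and let $K_j$ be the projector onto $R_j$. Take a joint decomposition with $N$ terms and $p_t+r_t\le\ell$. Consider one term, with data $B,Z_j$ and shape $(p,r)$. Define a linear map $\Phi=(\phi_1,\dots,\phi_r):\R^p\to(\R^n)^r$ by
\[
\phi_i(u)^\top a=[B(a)^\top u]_i .
\]
Put $V=\Phi(\R^p)$ and $V_j=\Phi(\range Z_j)$. Write $Z_j=\sum_ku_ku_k^\top$, where the $u_k$ form a basis of $\range Z_j$. The contribution of this term to $K_j$ is
\[
G_j=\sum_k\sum_{i=1}^r\phi_i(u_k)\phi_i(u_k)^\top\preceq K_j .
\]
Every $\phi_i(u_k)$ therefore lies in $R_j$, and so $V_j\subseteq V\cap R_j^{\,r}$. Since $\dim V\le p\le\ell-1$ and $2s\le n-\ell+3$, Lemma~\ref{lem:tuples} gives $\sum_j\dim V_j\le2p$.

The range of $G_j$ lies in $R_j$ and is spanned by the components of a basis of $V_j$. Hence $\rank G_j\le\min(r,s)\dim V_j$, and
\[
\sum_j\rank G_j\le2p\min(r,s)\le\min(\ell^2/2,\ 2\ell s).
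\]
Summing over the $N$ terms and using subadditivity of rank, we get $qs\le N\min(\ell^2/2,\,2\ell s)$. The first bound gives $N\ell^2\ge2qs\ge q(n-\ell)$, and the second gives $2N\ell^2\ge q\ell$. Adding them yields $3N\ell^2\ge qn$. Theorem~\ref{thm:char} and Lemma~\ref{lem:closed} now prove (b).

(c) Use the same projectors with $s=\lfloor n/2\rfloor$. A nonzero polynomial of degree less than $n$ cannot have two zeros of order $n-s$, so distinct $R_j$ intersect only in zero. In a decomposition $K_j=\sum_tZ_{jt}u_tu_t^\top$, the condition $Z_{jt}>0$ forces $u_t\in R_j$. Each nonzero $u_t$ thus serves at most one kernel, and each kernel needs $s$ of them. Lemma~\ref{lem:closed} gives a positive definite example, and Corollary~\ref{cor:soc} gives the matching upper bound for even $n$ and $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $N$ be the largest integer strictly below the claimed bound. A term of shape $(p,r)$ with $p+r\le\ell$ has $prn+q\binom{p+1}2\le\lfloor\ell^2/4\rfloor n+\binom\ell2q$ real parameters. For any fixed list of $N$ shapes, \eqref{eq:dec} therefore expresses the $q\binom n2$ entries $[K_j]_{ik}$, $i<k$, as polynomials in fewer than $q\binom n2$ parameters. These polynomials are algebraically dependent. Multiply the resulting relations over the finitely many lists of shapes. By Theorem~\ref{thm:char}, we obtain a nonzero polynomial $\Psi$ in the off-diagonal entries that vanishes whenever $N_\ell(\cK)\le N$.

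Index the monomials of $\Psi$ by their exponent vectors $b=(b_{jik})$, with nonzero coefficients $c_b$. On Gaussian kernels, $\Psi$ takes the value
\[
\psi(x)=\sum_bc_b\,e^{-Q_b(x)},\qquad Q_b(x)=\sum_{i<k}\Big(\sum_jb_{jik}\kappa_j\Big)\|x_i-x_k\|^2 .
\]
The coefficient of $x_i^\top x_k$ in $Q_b$ is $-2\sum_jb_{jik}\kappa_j$. By rational independence, the quadratic forms $Q_b$ are pairwise distinct. Choose $x$ where their values are distinct. Then $\tau\mapsto\psi(\sqrt\tau\,x)$ is a nontrivial combination of distinct exponentials on $(0,\infty)$, so it is not identically zero. Thus $\psi$ is a nonzero real analytic function, and its zero set has measure zero. Outside that set, $N_\ell(\cK)>N$. The argument does not involve the diagonal entries.

For $\ell=2$, the bound is $qn(n-1)/(2(n+q))\ge q(n-q-1)/2$. The upper bound is in Corollary~\ref{cor:soc}.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:approx}}\label{app:approx}

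We use two elementary moment bounds. If $y$ is uniform on $\{-1,1\}^n$, $g$ is standard Gaussian and $\Pi$ is a projector of rank $d$, then
\begin{equation}\label{eq:mgf}
\E\,e^{u^\top y}\le e^{\|u\|^2/2},\qquad \E\,e^{\|\Pi g\|^2/4}=2^{d/2}.
\end{equation}
By Jensen's inequality, these imply the usual maximal inequalities. For unit vectors $\mu_1,\dots,\mu_N$ and centered Gaussian variables $g_1,\dots,g_D$ of variance at most $\rho^2$,
\begin{equation}\label{eq:max}
\E\max_{t\le N}\,(\mu_t^\top y)_+\le\sqrt{2\ln(N+1)},\qquad \E\max_{d\le D}g_d^2\le4\rho^2\ln(\sqrt2D).
\end{equation}

We first construct the kernels.

\begin{lemma}\label{lem:proj}
Under the assumptions of Theorem~\ref{thm:approx}, there are projectors $P_1,\dots,P_q$ of rank $s$ such that
\begin{enumerate}
\item[(i)] $\sum_jP_j=(q/w)I$;
\item[(ii)] for every unit vector $\nu$, fewer than $w$ indices $j$ satisfy $\|P_j\nu\|^2>32/w$.
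\end{enumerate}
\end{lemma}

\begin{proof}
Draw $q/w$ independent Haar orthogonal matrices. Split the columns of each into $w$ groups of $s$, and take the projectors onto the spans of the groups. This gives (i).

Fix a unit vector $\nu$ and a set $J\subseteq[q]$ with $|J|=w$. The quantity $\sum_{j\in J}\|P_j\nu\|^2$ is a sum of independent variables, one for each matrix. Each is distributed as $\|\Pi g\|^2/\|g\|^2$ for a projector $\Pi$, and the ranks of these projectors sum to $ws=n$. Since $\|g\|$ is independent of $g/\|g\|$ and $\E\|g\|^2=n$, Jensen's inequality gives
\[
\E\exp\Big(\frac{n\|\Pi g\|^2}{4\|g\|^2}\Big)\le\E\exp\Big(\frac{\|\Pi g\|^2}4\Big).
\]
By \eqref{eq:mgf} and Markov's inequality, the sum exceeds $16$ with probability at most $2^{n/2}e^{-4n}$.

The unit sphere has a $1/4$-net of size at most $9^n$, and the norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net \citep[Chapter 4]{Vershynin}. There are at most $q^w\le e^n$ sets $J$. Since $9\sqrt2\,e^{-3}<1$, some outcome satisfies $\|\sum_{j\in J}P_j\|\le32$ for every $J$. This implies (ii).
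\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
Take the projectors of Lemma~\ref{lem:proj}. Let $H$ be the projector orthogonal to the all-ones vector, and let $\bar y$ be the mean of the labels. Put $a=Hy/10$ and $\alpha=y\circ a$. Then $\alpha\in[0,1/5]^n$ and $y^\top\alpha=0$. Every feasible point of \eqref{eq:sdp} satisfies
\[
C\sum_i\sigma_i\ge\sum_i\alpha_i\big(1-y_i(\eta+\gamma_i)\big)=y^\top a-a^\top\gamma,\qquad \frac\theta2-a^\top\gamma\ge-\frac12a^\top K(\beta)a .
\]
Therefore
\begin{equation}\label{eq:vallow}
\val_\cE(y)\ge\frac{n(1-\bar y^2)}{10}-\frac{n+w\max_j\|P_jHy\|^2}{200}.
\end{equation}
By \eqref{eq:mgf}, we have $|\bar y|\le1/2$ except with probability $2e^{-n/8}$. With an independent standard Gaussian $g$, we also have
\[
\E_y\,e^{\|P_jHy\|^2/4}=\E_g\E_y\,e^{g^\top P_jHy/\sqrt2}\le\E_g\,e^{\|P_jg\|^2/4}=2^{s/2}.
\]
Thus $\max_j\|P_jHy\|^2\le7s$ except with probability $q\,2^{s/2}e^{-7s/4}\le e^{-2s/5}$. When both events hold, \eqref{eq:vallow} is at least $3n/40-n/25\ge n/30$. The total failure probability is at most $3e^{-s/8}$.
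\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
Let $A_1,\dots,A_N$ be the blocks of $\cR$, and put $\Lambda=\ln(2N\ell^2)$.

\emph{Step 1: a valid inequality for each labeling.} Define
\[
v(y)=\inf_{(\theta,\gamma,\beta)\in\cR}\ \max_{\alpha\in[0,C]^n}\ \Big[\frac\theta2+\sum_i\alpha_i(1-y_i\gamma_i)\Big].
\]
Choosing $\eta=0$, $\sigma_i=(1-y_i\gamma_i)_+$ and $z=\omega=\beta$ in \eqref{eq:sdp} shows that $\val_\cR(y)\le v(y)+\lambda$. It therefore suffices to bound $\E\,v(y)_+$.

Suppose $v(y)>0$. The bracket is affine in each argument, $\cR$ is convex and the box is compact. By the minimax theorem \citep{Sion} we may exchange the two operations, and the maximum is attained by upper semicontinuity. Let $\alpha$ be a maximizer and set $a=a(y)=y\circ\alpha$. Then
\[
h_y(\theta,\gamma,\beta):=\frac\theta2-a^\top\gamma+y^\top a-v(y)\ \ge\ 0\qquad\text{on }\cR .
\]
Because $wP_j\preceq K_j$, the point $(w\|P_ja\|^2,\,wP_ja,\,e_j)$ lies in $\cE(\cK)$. Evaluating $h_y$ there gives $w\|P_ja\|^2\le2y^\top a$. Averaging over $j$ and using Lemma~\ref{lem:proj}(i), we get $\|a\|^2\le2y^\top a\le2\sqrt n\|a\|$. Evaluating $h_y$ at $(0,0,e_1)$ gives $v(y)\le y^\top a$. Hence
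\begin{equation}\label{eq:abounds}
\|a\|^2\le4n,\qquad v(y)_+\le y^\top a\le2n,\qquad w\|P_ja\|^2\le4n\quad\forall j .
\end{equation}
If $v(y)\le0$, set $a(y)=0$ and $h_y\equiv0$. Then \eqref{eq:abounds} still holds.

Let $M=\E[\,y\,a(y)^\top]$. The coordinates of $y$ are orthonormal functions, so \eqref{eq:abounds} and Bessel's inequality give
\begin{equation}\label{eq:M}
\E\,v(y)_+\le\tr M,\qquad\|M\|_F^2\le\E\|a(y)\|^2\le4n .
\end{equation}

\emph{Step 2: each block supplies few directions.} By Lemma~\ref{lem:cert}, write $h_y=c(y)+\sum_t\langle Y_t(y),A_t\rangle$ with $c(y)\ge0$ and $Y_t(y)\succeq0$. On symmetric matrices of the same order as $A_t$, define the linear map
\[
\Gamma_t(X)=\E\big[\,y\,\langle Y_t(y),X\rangle\big]\in\R^n .
\]
Its image has dimension at most $\ell^2$. Choose an orthonormal basis of each image, and list all the basis vectors as $\nu_1,\dots,\nu_D$, where $D\le N\ell^2$. We claim that for every $j$, every unit vector $u\in\range P_j$ and every $g\in\R^n$,
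\begin{equation}\label{eq:hull}
|g^\top Mu|\le5\ell\sqrt{2s\Lambda}\ \max_{d\le D}|g^\top\nu_d| ,
\end{equation}
where an empty maximum is zero.

Since $wuu^\top\preceq K_j$, the points $\zeta^\pm=(n,\,\pm\sqrt{wn}\,u,\,e_j)$ lie in $\cE(\cK)$. By \eqref{eq:abounds},
\[
h_y(\zeta^\pm)\le n/2+2n+2n\le5n\qquad\forall y .
\]
Choose feasible auxiliary variables for $\zeta^\pm$, and let $X_t^\pm\succeq0$ be the resulting values of the blocks. For either sign, the functions $f_t(y)=\langle Y_t(y),X_t^\pm\rangle$ are nonnegative and have sum at most $5n$. Choose unit vectors $\mu_t$ with $\mu_t^\top\Gamma_t(X_t^\pm)=\|\Gamma_t(X_t^\pm)\|$. By \eqref{eq:max},
\begin{equation}\label{eq:level1}
\sum_t\|\Gamma_t(X_t^\pm)\|=\E\sum_tf_t(y)\,\mu_t^\top y\le5n\,\E\max_t(\mu_t^\top y)_+\le5n\sqrt{2\Lambda}.
\end{equation}
On the other hand, $h_y(\zeta^-)-h_y(\zeta^+)=2\sqrt{wn}\,a(y)^\top u$. Multiplying by $y$ and taking expectations gives
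\[
2\sqrt{wn}\,Mu=\sum_t\big(\Gamma_t(X_t^-)-\Gamma_t(X_t^+)\big).
\]
Expanding in the chosen basis shows that $|g^\top\Gamma_t(X)|\le\ell\,\|\Gamma_t(X)\|\max_d|g^\top\nu_d|$. Together with \eqref{eq:level1} and $n/\sqrt{wn}=\sqrt s$, this proves \eqref{eq:hull}.

\emph{Step 3: removing the correlated directions.} Call $\nu_d$ \emph{heavy for $j$} if $\|P_j\nu_d\|^2>32/w$, and let $b_j$ be the number of such indices $d$. By Lemma~\ref{lem:proj}(ii),
\begin{equation}\label{eq:heavy}
\sum_jb_j\le wD\le wN\ell^2 .
\end{equation}
Let $Q_j$ project onto the vectors in $\range P_j$ that are orthogonal to all directions heavy for $j$. Then $P_j-Q_j$ is a projector of rank at most $b_j$, and $\|Q_j\nu_d\|^2\le32/w$ for every $d$.

Let $g$ be a centered Gaussian vector with covariance $Q_j$. It lies in $\range P_j$, and $\E\|g\|^2\le s$. Apply \eqref{eq:hull} with $u=g/\|g\|$ whenever $g\ne0$. By Cauchy--Schwarz and \eqref{eq:max},
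\begin{equation}\label{eq:light}
\tr(MQ_j)=\E\,g^\top Mg\le5\ell\sqrt{2s\Lambda}\cdot\sqrt s\cdot\sqrt{\frac{128\Lambda}w}=\frac{80\,\ell s\Lambda}{\sqrt w}.
\end{equation}

\emph{Step 4: summing over the kernels.} Since $P_j-Q_j=P_j(P_j-Q_j)$, we have $\tr(M(P_j-Q_j))\le\sqrt{b_j}\,\|MP_j\|_F$. Lemma~\ref{lem:proj}(i) and \eqref{eq:M} give $\sum_j\|MP_j\|_F^2=(q/w)\|M\|_F^2\le4qn/w$. By \eqref{eq:heavy} and Cauchy--Schwarz,
\[
\sum_j\tr\big(M(P_j-Q_j)\big)\le2\ell\sqrt{Nqn}.
\]
Adding \eqref{eq:light} for all $j$ yields
\[
\frac qw\tr M=\sum_j\tr(MP_j)\le\frac{80\,q\ell s\Lambda}{\sqrt w}+2\ell\sqrt{Nqn}.
\]
Multiply by $w/q$, and use $ws=n$ and \eqref{eq:M}. This is the claimed inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Put $\delta=\varepsilon^2/120$, and let $w$ be the least power of two that is at least $\big(160\,\ell\ln(2\ell^2qn)/\delta\big)^2$. Then $w=O(\ln^2(qn))$, with a constant depending only on $\ell$ and $\varepsilon$. Uniformly over the stated range of $q$, we have $w=o(q)$ and $w\ln q=O(n^{3/4})$. For large $n$, it follows that $w$ divides both $q$ and $n$, and that $s=n/w$ satisfies $\ln q\le s$ and $3e^{-s/8}\le\varepsilon/2$.

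Take the kernels of Theorem~\ref{thm:approx}, and suppose that
\[
N\le\frac{\delta^2qn}{16\,\ell^2w^2}.
\]
This threshold is at least $c\,qn/\ln^4(qn)$ for a suitable $c=c(\ell,\varepsilon)>0$. Each of the two terms in part (b) is then at most $\delta n/2$. By Markov's inequality, $\val_\cR(y)\le\lambda+\varepsilon n/60\le\varepsilon n/30$ except with probability $60\delta/\varepsilon=\varepsilon/2$. By part (a), $\val_\cE(y)\ge n/30$ except with probability $\varepsilon/2$. Outside these two events, $\val_\cR(y)\le\varepsilon\val_\cE(y)$.
\end{proof}

\end{document}
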